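# A sharp limit on recalling examples from concepts in a Hopfield-like network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kang and Toyoizumi introduced a Hebbian network that stores each memory in a sparse code for the example and a dense code for its concept. In their simulations, a concept often fails to evoke any of its examples even though they are stable. We find the limit on this heteroassociation when $N\to\infty$ neurons store $\alpha N$ concepts with $s$ examples each. First, we prove an explicit bound on $s$ above which the examples of a cued concept cannot be told apart. It covers every dynamics that has bounded activities, senses the synapses through local fields at temperature at least $N^{-1/100}$, and lasts at most $N^{1/100}$ sweeps. Without a cue, such dynamics find no stored pattern at any $\alpha>0$, even in the classical Hopfield network. Second, we prove that the bound is sharp, including its constant, as the sparse density $a$ tends to zero within a window of dense storage strengths. The threshold is $s_*=q/\sqrt{\alpha a}$, where $q$ is the sparse code's share of the variance among examples. Below it, a three-stage dynamics recalls a nearly uniformly random example in polylogarithmically many sweeps. Up to a logarithm, $s_*$ is the square root of the mean-field storage capacity at weak correlation.

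## I. Introduction

The capacity of an associative memory is usually measured by starting the network near a stored pattern and asking whether it stays there. Mean-field theories of sparse and correlated patterns [1–4] and classical rigorous results [5, 6] both use this test. But a memory is often wanted when only its category is known. Psychologists therefore distinguish memories that are *available* from those that are *accessible* [7].

The network of Kang and Toyoizumi [1] makes this distinction concrete. Motivated by the two input pathways of hippocampal area CA3, it stores each memory as the sum of a sparse, independent pattern and a dense pattern correlated with a concept. The authors derive mean-field storage capacities and then ask whether a concept can evoke one of its examples. In simulations, this succeeds in only a small part of the region where examples are stable. They propose an energy criterion for it, but have no capacity formula.

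We obtain such a formula for the sparse limit. Its upper bound holds for all dynamics in a broad class, so it cannot be evaded by a better threshold schedule or feedback circuit within that class. Its lower bound holds in a window of dense storage strengths, and uses a dynamics that we design for the purpose.

The closest earlier work concerns inference in noisy low-rank matrices. Goldt *et al.* [8] reconstruct finitely many memories from noisy synapses and find evidence of a hard phase for sparse patterns. Lower bounds are known for matrix–vector queries [9], first-order methods with finitely many iterations [10], and low-degree polynomials [11]. Our synapses carry no added noise. The obstacle is the crosstalk from extensively many discrete patterns, whose contributions to different synapses are dependent.

Section II defines the model. Section III states the results and outlines their proofs, and Sec. IV discusses them. Appendices A and B prove the upper bound, and Appendix C proves that it is attained.

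## II. The model

### A. Patterns and architecture

There are $N$ neurons and $p=\lfloor\alpha N\rfloor$ concepts $\mu$, each with $s$ examples $\nu$. Sparse entries $\xi^i_{\mu\nu}\in\{0,1\}$ are independent with mean $a$. We write dense entries as $\pm1$. Concept entries $\psi^i_\mu$ are independent and unbiased, and each $\psi^i_{\mu\nu}$ independently agrees with $\psi^i_\mu$ with probability $(1+c)/2$, where $0\le c<1$. With dense strength $0\le\gamma\le1/2$, the weights of Ref. [1] are

$$
J_{ij}=\frac1N\sum_{\mu\nu}x^i_{\mu\nu}x^j_{\mu\nu}\quad(i\ne j),\qquad
x^i_{\mu\nu}=(1-2\gamma)(\xi^i_{\mu\nu}-a)+\gamma\psi^i_{\mu\nu},\tag{1}
$$

and $J_{ii}=0$. A state $S$ has overlaps $m_{\mu\nu}=N^{-1}\sum_i x^i_{\mu\nu}S_i$. We always let $N\to\infty$ before varying other parameters. Define

$$
\sigma^2=(1-2\gamma)^2a(1-a)+\gamma^2(1-c^2),\qquad
q=\frac{(1-2\gamma)^2a(1-a)}{\sigma^2},\qquad b=\frac{\gamma c}{\sigma}.\tag{2}
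$$

Here $\sigma^2$ is the variance among examples of one concept, $q$ is the sparse share of that variance, and $b$ is the relative amplitude of the concept.

Our upper bound allows a *general code*. This means that the vectors $x^i_\mu=(x^i_{\mu\nu})_{\nu\le s}$ are centered and take finitely many values, the pairs $(\psi^i_\mu,x^i_\mu)$ are i.i.d. with a fixed law, and the coordinates of $x^i_\mu$ are exchangeable given $\psi^i_\mu$. Additional encodings and nonlinear summation are included.

### B. Thermal dynamics

A *thermal dynamics* with inverse temperature $\beta$ and duration $\tau$ starts from $S_0=0$ and takes at most $\tau N$ steps. At step $n$, it may reset one neuron to any value in $[-1,1]$, producing the state $S_n$. It may then choose a neuron $i_n$ and obtain the *reading*

$$
(JS_n)_{i_n}+\epsilon_n/\beta_n,\qquad 0<\beta_n\le\beta,\tag{3}
$$

where the $\epsilon_n$ are independent standard logistic variables. Each neuron may be read at most $\tau$ times. All choices may be arbitrary randomized functions of the cue $\psi_1$ and the earlier readings. Memory and computation are unrestricted.

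Comparing a reading with a threshold gives exactly the Glauber rule of Ref. [1]. During $t$ sweeps of random updates, each neuron is read at most $2t+\log^2N$ times with probability tending to one. The class thus contains Glauber dynamics with arbitrary threshold schedules, as well as synchronous updates, adaptation, feedback inhibition, and analog neurons.

We say that example $\nu$ is *recalled with accuracy* $\varepsilon$ if the dynamics reaches a state with $\|S-\xi_{1\nu}\|_1\le\varepsilon aN$.

## III. Recall capacity

### A. A barrier for all thermal dynamics

For $s\ge2$, let $v$ be the sample variance, with denominator $s-1$, of the coordinates of $x^i_1$.

**Theorem 1.** *Fix a general code and $\alpha>0$. There is a constant $C$ such that, for all large $N$ and every thermal dynamics with $\beta,\tau\le N^{1/100}$, the following hold with probability at least $1-\exp(-N^{3/4})$.*

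*(a) Suppose that $s\ge2$, $\mathbb Ev>0$, and*

$$
\alpha(s-1)>\frac{\operatorname{Var}v}{(\mathbb Ev)^2}.\tag{4}
$$

*Then at every step, $|m_{1\nu}-m_{1\omega}|\le CN^{-1/15}$ for all $\nu,\omega$, and $|m_{\mu\nu}|\le CN^{-1/15}$ for all $\mu>1$ and all $\nu$.*

*(b) If the dynamics does not use the cue, then $|m_{\mu\nu}|\le CN^{-1/15}$ for all $\mu,\nu$ at every step. This holds for every $s\ge1$, without Eq. (4).*

Taking $s=1$ and $\gamma=1/2$ in part (b) gives the classical Hopfield network. At any extensive load, however small, these dynamics cannot find a memory spontaneously.

### B. Capacity formula

For the code in Eq. (1), examples are independent given the concept, with variance $\sigma^2$ and excess kurtosis

$$
\chi=q^2\Big[\frac1{a(1-a)}-6\Big]+(1-q)^2\,\frac{6c^2-2}{1-c^2}.
$$

By the usual formula for the variance of a sample variance, Eq. (4) becomes

$$
\alpha(s-1)>\frac{\chi}{s}+\frac2{s-1}.\tag{5}
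$$

If $a,\gamma,\varepsilon\le1/4$, the law of large numbers shows that recalling example $\nu$ forces $m_{1\nu}-m_{1\omega}\ge a/8-o(1)$ for $\omega\ne\nu$. So Eq. (5) rules out recall. In particular, for fixed $\alpha$ and $c$, no choice of $\gamma\le1/4$ permits more than $(1+o(1))/\sqrt{\alpha a}$ examples per concept as $a\to0$.

The leading term of Eq. (5) gives the capacity

$$
s_*=\frac{q}{\sqrt{\alpha a}}.\tag{6}
$$

**Theorem 2.** *Fix $\lambda>0$, $q_0>0$, and $0<\varepsilon\le1/4$. There is $\varepsilon_0\in(0,1)$ such that the following holds for every $\alpha>0$. In the network of Eq. (1), let $s,\gamma,c$ depend on $a$ so that, as $a\to0$,*

$$
s/s_*\to\lambda,\qquad q\ge q_0,\qquad sb^2/|\log a|\to\infty,\qquad sb^4\le\varepsilon_0.\tag{7}
$$

*Fix a sufficiently small $a$ and let $N\to\infty$.*

*(a) If $\lambda>1$, every thermal dynamics with $\beta,\tau\le N^{1/100}$ has vanishing probability of recalling any example of the cued concept with accuracy $\varepsilon$.*

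*(b) If $\lambda<1$, then for every fixed $\beta>0$, a thermal dynamics of duration $O(\log^7N)$ recalls an example with accuracy $\varepsilon$ with probability at least $1-\varepsilon$. With probability at least $1-\varepsilon$ over the stored patterns, the law of the example that it returns is within $\varepsilon$ of uniform in total variation.*

Part (a) follows from Eq. (5), because the second term of $\chi$ is at most $4b^2$.

The last two conditions in Eq. (7) make the concept strong enough to act as a cue and weak enough to add little crosstalk. For instance, they hold when $c>0$ is fixed and $\gamma=a^{2/3}$, in which case $q\to1$.

For comparison, the mean-field storage formula of Ref. [1] reads, for small $b$,

$$
s_{\rm c}(1+s_{\rm c}b^4)\sim s_*^2/|\log a|.
$$

Up to a logarithm, the recall capacity is the square root of the storage capacity at weak correlation. The examples are still stored when recall fails. Under Eq. (7), with any $\lambda$, one synchronous zero-temperature update reproduces a typical example with relative error that vanishes as $a\to0$ (Appendix C 1).

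### C. A dynamics that attains the capacity

Theorem 2(b) uses three stages.

1. **Priming.** Present the concept. The cross terms in Eq. (1) excite each neuron in proportion to the number of that concept's sparse examples containing it. Keep the neurons whose input indicates exactly one example, and silence the rest.
2. **Reverberation.** Let the primed neurons respond linearly, with their mean input subtracted. Thermal noise grows into a random combination of the examples. Repeat this $s^2$ times.
3. **Selection.** Choose a primed neuron at random, and activate the neurons that covaried strongly with it during reverberation.

Each neuron needs only its own history and globally broadcast scalars.

### D. Overview of the proofs

We first give the dynamics extra information: the list of values that each neuron takes across the cued concept's examples, without their order. While the remaining overlaps are small, the hidden entries can be replaced by Gaussians. Up to small powers of $N$, this replacement changes the probability of reaching overlap $\delta$ by a factor $e^{N\delta^3}$. Under Eq. (4), that probability is about $e^{-N\delta^2}$ for Gaussian patterns, even if the whole matrix is known. The quadratic term wins, so the overlap cannot cross a small level $\delta$.

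The replacement is a form of Lindeberg's method [12]. Dembo, Lubetzky, and Zeitouni [13] applied that method to path likelihoods for spin glasses with independent couplings over bounded times. For Hebbian couplings, the comparison breaks down once a pattern is retrieved, so we must also use it to show that the overlaps stay small. Small and large overlaps are separated in the equilibrium problem in Ref. [14].

Below capacity, the examples create outlying eigenvalues of the primed submatrix. This is the transition of Refs. [15, 16], and reverberation is a noisy power method [17].

## IV. Discussion

We have shown that the stability of a memory and its accessibility from a concept obey different laws. The energy criterion of Ref. [1] does not involve $\alpha$, and it is met for every $s$ when $\gamma$ is small enough. By Theorem 1, it cannot be sufficient at extensive load on the time scales considered here. The simulations that support it used only a few concepts, so they do not conflict with our result.

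Equation (5) is a quantitative form of cue overload [18], in which a cue loses its power when too many memories share it. It differs from the square-root law of Ref. [19], which counts the items visited by a particular search process before it cycles.

The bound also constrains improvements to the code. Suppose that examples are independent given the concept, with a fixed variance and excess kurtosis $\chi$. Recall then requires $\chi\ge\alpha s(s-1)-4$. To reach $s$ of order $1/(a|\log a|)$ by adding a third, independent sparse encoding, its density would have to be $O(a^2\log^2a)$. This suggests a role for index codes much sparser than the memories they label.

Three questions remain open. We have not shown that ordinary Glauber dynamics attains $s_*$. We have not determined the capacity outside the window of Eq. (7). Finally, the exponent $1/100$ is not optimized, and our barrier says nothing about much longer times or exactly zero temperature.

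## Appendix A: Comparison with Gaussian patterns

Auxiliary symbols are local to each appendix. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. In Appendices A and B, constants $C$ may depend on $\alpha$ and the code, and $N$ is large.

**Lemma 1.** *Let $X$ be an $N\times ps$ matrix of independent, centered, uniformly bounded blocks $X_{i\mu}\in\mathbb R^s$, with rows $X_i$. Let $J^0$ be deterministic. Run a thermal dynamics with $\beta,\tau\le N^{1/100}$ on the weights $J^0_{ij}+X_i\cdot X_j/N$, $i\ne j$, and put $w_n=X^\top S_n/N$. Suppose that*

$$
\mathbb P\big(\max_n\|w_n\|_3>N^{-0.115}\big)\le\exp(-N^{0.76})\tag{A1}
$$

*when every block is replaced by a centered Gaussian with the same covariance. Then for the original blocks, $\max_n\|w_n\|_3\le CN^{-1/15}$ except with probability $\exp(-N^{0.755})$.*

### 1. Interpolation

We may take $\beta=\tau=N^{1/100}$. Put $B=\beta\tau$ and $\delta=N^{-1/9}$. We pad the dynamics with idle steps, and give any step without a reading a dummy reading of pure noise.

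Under $\mathbb P_t$, let each block independently have its original law with probability $t$ and its Gaussian law otherwise. The blocks are uniformly subgaussian. By a net argument, there is $C_0$ such that $\|X\|\le C_0\sqrt N$ except with probability $e^{-N}$.

Choose a function $\varrho$ with bounded first, second, and (almost everywhere) third derivatives, such that $0\le\varrho(w)\le|w|^3$, with equality for $|w|\le C_0$. Define

$$
Q_m=\frac1N\sum_{n\le m}\sum_j\varrho(w_{n,j}).
$$

Suppose that $\|X\|\le C_0\sqrt N$. Then $|w_n|\le C_0$ and $|w_n-w_{n'}|\le2C_0\sqrt{|n-n'|/N}$. Since $w_0=0$, if $\|w_n\|_3=y$ then at least $y^2N/C$ steps up to $n$ have norm at least $y/2$. Hence

$$
\max_{n\le m}\|w_n\|_3\le CQ_m^{1/5}.\tag{A2}
$$

Fix $m$ and set

$$
g=\operatorname{sech}\Big[\frac N\delta(Q_m-\delta^3)\Big],\qquad f(t)=\mathbb E_tg.
$$

If $Q_m\ge\delta^3/2$, some $\|w_n\|_3$ is at least $\delta(2\tau)^{-1/3}>N^{-0.115}$. So Eq. (A1) gives $f(0)\le2\exp(-N^{0.76})$. We will prove

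$$
|f'(t)|\le CB^3N\delta^3f(t)+e^{-N\delta^2/C}.\tag{A3}
$$

This inequality can be averaged over the internal randomness of the dynamics, so we fix that randomness.

A list $\omega$ of $m$ readings now determines all states, sites, and temperatures up to step $m$. Its density given $X$ is

$$
L(X,\omega)=\prod_{n\le m}\beta_n\,\varphi\big(\beta_n[\omega_n-h_n(X)]\big),
$$

where $h_n$ is the field being read and $\varphi$ is the logistic density. The first three derivatives of $\log\varphi$ and of $\log\operatorname{sech}$ are bounded by one. With $F=Lg$,

$$
f'(t)=\sum_{i\mu}\mathbb E_t\int\Delta_{i\mu}F\,d\omega.\tag{A4}
$$

Here $\Delta_{i\mu}F$ is the difference between the averages of $F$ when block $(i,\mu)$ is redrawn from its two laws.

### 2. Changing one block

Hold $\omega$ fixed and add $z$ to $X_{i\mu}$. Then the block $w_{n\mu}$ changes by $zS_{n,i}/N$. Because there are no self-couplings, $h_n$ changes by exactly $z\cdot A_n$, where

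$$
A_n=\begin{cases}w_{n\mu}-X_{i\mu}S_{n,i}/N,&i_n=i,\\ X_{i_n\mu}S_{n,i}/N,&i_n\ne i.\end{cases}
$$

The readings of other neurons contribute to $\nabla_z\log L$ at $z=0$ the block $u^i_\mu$ of the vector

$$
u^i=\frac1N\sum_{n\le m:\,i_n\ne i}\beta_n\tanh(\epsilon_n/2)\,S_{n,i}X_{i_n}.
$$

Given $X$, this is a martingale. Suppose that $\|X\|\le C_0\sqrt N$. Each neuron is read at most $\tau$ times, so Hoeffding's lemma makes $u^i$ subgaussian in every unit direction, with variance proxy $C\beta^2\tau/N$.

Take a union bound over coordinate sets and nets of their unit spheres. Except with probability $e^{-N\delta^2}$, for every $j$ the $j$ largest coordinates of $u^i$ have Euclidean norm at most $CB(\sqrt{j\log N/N}+\delta)$. The $j$th largest is then at most $CB(\sqrt{\log N/N}+\delta/\sqrt j)$. Summing cubes gives $\|u^i\|_3\le CB\delta$.

Call $(X,\omega)$ *good* if this holds for all $i$, if $\|X\|\le C_0\sqrt N$, and if $Q_m\le2\delta^3$.

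Other pairs contribute little to Eq. (A4). Those with $\|X\|>C_0\sqrt N$ contribute at most $CN^2e^{-N}$, since $\int F\,d\omega\le1$ for every matrix. For the rest, $\sum_n|A_n|\le C\tau$, so the shift changes $\log F$ by at most

$$
C(B+\tau/\delta)|z|\le N^{1/8}|z|.
$$

Now $\Delta_{i\mu}F$ does not depend on $X_{i\mu}$. At the cost of a factor of two, we may therefore insert the indicator of $|X_{i\mu}|\le C$ into each term of Eq. (A4), after taking absolute values and before splitting into good and other pairs. We do so throughout. Then $|\Delta_{i\mu}F|\le e^{CN^{1/4}}F$. Since $g\le2e^{-N\delta^2}$ when $Q_m>2\delta^3$, pairs that are not good contribute at most

$$
CN^3e^{CN^{1/4}}e^{-N\delta^2}\le e^{-N\delta^2/C}.
$$

### 3. Third-order estimate

For a good pair, define

$$
D_{i\mu}=\beta\sum_{n\le m:\,i_n=i}|w_{n\mu}|+|u^i_\mu|+\frac1{\delta N}\sum_{n\le m}|w_{n\mu}|^2+\frac B{\sqrt{\delta N}}.
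$$

We sum the cubes of the four terms over $i$ and $\mu$.

- By Hölder's inequality, the first gives at most $C\beta^3\tau^2NQ_m$.
- The second gives at most $CB^3N\delta^3$.
- Call the third $y_\mu$. Then $\sum_\mu y_\mu^3\le(\sum_\mu y_\mu^{3/2})^2\le C\tau Q_m^2/\delta^3$, so it gives at most $C\tau N\delta^3$.
- The fourth gives at most $CB^3N^{1/2}\delta^{-3/2}=CB^3N\delta^3$.

Thus $\sum_{i\mu}D_{i\mu}^3\le CB^3N\delta^3$. Every $D_{i\mu}$ also tends to zero uniformly. For its first term, this follows from Eq. (A2) and $B\delta^{3/5}\to0$.

Write $D=D_{i\mu}$, and let $\Psi(z)$ be the change in $\log F$. The gradients of $\log L$ and $NQ_m/\delta$ at $z=0$ are at most $CD$. We have $\beta^2\sum_n|A_n|^2\le CD^2$, so the second and third derivatives of $\log L$ are everywhere at most $CD^2$ and $CD^3$. Those of $NQ_m/\delta$ are at most $C\tau/(\delta N)$ and $C\tau/(\delta N^2)$, which satisfy the same bounds. Therefore

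$$
|\Psi(z)|\le C(D|z|+D^2|z|^2),\qquad|\nabla^j\Psi(z)|\le CD^j(1+|z|)^j\quad(j=1,2,3).
$$

Expand $e^{\Psi(z)}$ to second order. The quadratic polynomial has the same average under both laws of the new block. The remainder has average at most $CD^3$, because $D$ is small and $|X_{i\mu}|\le C$. So $|\Delta_{i\mu}F|\le CD_{i\mu}^3F$, and summing proves Eq. (A3).

Since $B^3N\delta^3\le N^{0.73}$, Grönwall's inequality gives $f(1)\le\exp(-N^{0.76}/2)$.

When $\|X\|\le C_0\sqrt N$, the increments of $Q_m$ are at most $C/N$. If $Q_m$ ever exceeds $\delta^3$, then $g\ge e^{-C/\delta}$ for some $m$. By Markov's inequality and a union bound, this has probability at most $\tau Ne^{C/\delta}\exp(-N^{0.76}/2)$. Otherwise Eq. (A2) gives $\|w_n\|_3\le C\delta^{3/5}=CN^{-1/15}$ at all steps. ∎

## Appendix B: Barrier to recall

### 1. The Gaussian posterior

**Lemma 2.** *Fix $r$ and $\varepsilon>0$, and let $d$ be of order $N$. Let $v_1,\dots,v_N$ lie in a fixed finite subset of $[0,\infty)$, with*

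$$
\sum_iv_i\ge N/2,\qquad\sum_i(v_i-1)^2\le d-\varepsilon N.
$$

*Let $V$ be a uniformly random $d\times r$ orthonormal frame. Given $V$, let $Z$ have independent rows $z_i\sim\mathcal N(0,I+(v_i-1)VV^\top)$. If a vector $e$ with $|e|\le1$ is computed from $Z$ and independent randomness, then*

$$
\mathbb P(|V^\top e|\ge y)\le e^{C\sqrt N-y^2N/C}+e^{-N/C}.
$$

*Proof.* The $N_0$ rows with $v_i=0$ are orthogonal to $V$. Given these rows, $V$ is uniform in their orthogonal complement, and the components of the other rows outside that complement carry no information. Restricting to the complement lowers both $d$ and $\sum_i(v_i-1)^2$ by $N_0$. We may thus assume that all $v_i>0$. By passing to subsequences, we may also assume that $d/N$ and the frequencies of the values $v_i$ converge.

Put $\ell_i=1-1/v_i$ and $A=\sum_i\ell_iz_iz_i^\top$. The posterior density of $V$ is proportional to $\exp(\frac12\operatorname{Tr}V^\top AV)$. Define

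$$
g(t)=\frac1t+\frac1d\sum_i\frac{\ell_i}{1-t\ell_i},\qquad
\tilde g(t)=\frac1d\sum_i\frac{v_i\ell_i}{1-t\ell_i}.
$$

With $\rho=d^{-1}\sum_i(v_i-1)^2<1$, direct calculation gives

$$
g'(1)=\tilde g(1)-g(1)=\rho-1<0.
$$

Choose $1<t_1<t_2$ close to one, so that $t_2\ell_i<1$ for all $i$, $g'<0$ on $[1,t_2]$, and $\tilde g(t_2)<g(t_2)$.

*Largest eigenvalue.* We claim that for every fixed $\eta>0$,

$$
\lambda_{\max}(A)\le d\,[g(t_2)+\eta]\tag{B1}
$$

except with probability $e^{-N/C}$. In a basis beginning with $V$, write $Z=[Y,G]$, where $G$ is standard Gaussian. If Eq. (B1) fails, there are a unit vector $(u_1,u_2)$ and a vector $f$ with

$$
f=Yu_1+Gu_2,\qquad\sum_i\ell_if_i^2\ge d\,[g(t_2)+\eta].
$$

We may restrict to $|f|\le C\sqrt N$.

Gordon's min–max theorem [20] compares a min–max over compact sets containing the term $\pi^\top Gu_2$ with the one containing $|u_2|\,\pi\cdot\mathbf g+|\pi|\,u_2\cdot\mathbf h$ instead. Here $\mathbf g,\mathbf h$ are independent standard Gaussian vectors. The lower tail of the first is at most twice that of the second.

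Apply this, given $Y$, to $\min_{u,f}\max_{|\pi|=1}\pi\cdot(Gu_2+Yu_1-f)$, with $f$ subject to the two inequalities above. It then suffices to exclude such pairs with $|f-f^0|\le|u_2||\mathbf h|$, where $f^0=Yu_1+|u_2|\mathbf g$. For these pairs, completing the square gives

$$
\sum_i\ell_if_i^2\le\frac{|u_2|^2|\mathbf h|^2}{t_2}+\sum_i\frac{\ell_i(f^0_i)^2}{1-t_2\ell_i}.
$$

The right side is a quadratic form in $(u_1,|u_2|)\in\mathbb R^{r+1}$. By Bernstein's inequality, except with probability $e^{-N/C}$ it is uniformly at most $d\,[|u_2|^2g(t_2)+|u_1|^2\tilde g(t_2)+\eta/2]$. This proves Eq. (B1).

*Spectral gap.* Up to finite rank, $A$ is a weighted Wishart matrix. Its limiting spectral law $\pi_A$, after division by $d$, satisfies $\int(g(t)-x)^{-1}\pi_A(dx)=t$ wherever $g'(t)<0$ and $t\ell_i<1$ for all $i$ [21]. By Eq. (B1),

$$
\operatorname{Tr}\,(d\,g(t_1)-A)^{-1}>1
$$

except with probability $e^{-N/C}$. The exponential rate follows from the bounded-differences inequality, since changing one row changes any eigenvalue count by at most two.

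Let $\Lambda>\lambda_{\max}(A)$ solve $\operatorname{Tr}(\Lambda-A)^{-1}=1$. Then $d\,g(t_1)<\Lambda\le\lambda_{\max}(A)+d$. With $\|A\|\le CN$, this gives, outside an event of probability $e^{-N/C}$,

$$
(N/C)I\preceq\Lambda-A\preceq CNI.\tag{B2}
$$

*Posterior tail.* Fix $Z$ satisfying Eq. (B2). Let $H$ have $r$ independent columns with law $\mathcal N(0,(\Lambda-A)^{-1})$. Write $H=V'Q^{1/2}$, where $Q=H^\top H$. By Chebyshev's inequality, $\|Q-I\|\le C/\sqrt N$ with probability at least $1/2$.

Given $Q$, the frame $V'$ has density proportional to $\exp[-\frac12\operatorname{Tr}QV'^\top(\Lambda-A)V']$. For the values of $Q$ just described, this is within a factor $e^{C\sqrt N}$ of the posterior density. Hence

$$
\mathbb P(|V^\top e|\ge y\mid Z)\le2e^{C\sqrt N}\,\mathbb P(|H^\top e|\ge y/2)\le e^{C\sqrt N-y^2N/C}.\qquad∎
$$

### 2. Proof of Theorem 1

For part (a), rescale so that $\mathbb Ev=1$. This changes $\beta$ by a constant factor, which does not affect the proof of Lemma 1. Condition on $\psi_1$ and on the unordered list of coordinates of every $x^i_1$.

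Let $y_i$ be $x^i_1$ with its mean coordinate subtracted, and let $v_i=|y_i|^2/(s-1)$. The $y_i$ are conditionally independent uniform permutations of fixed vectors. They are therefore centered, with covariance $v_iI$ on the zero-sum subspace of dimension $r=s-1$. By Eq. (4), the $v_i$ satisfy the assumptions of Lemma 2 with $d=pr$, except with probability $e^{-N/C}$.

The weights now have the form required by Lemma 1, with $X_{i1}=y_i$ and $X_{i\mu}=x^i_\mu$ for $\mu>1$. The mean coordinates of concept 1 supply $J^0$. It remains to verify Eq. (A1).

By exchangeability, each $x^i_\mu$ has covariance $I$ on the zero-sum subspace, and the constant vector is an eigenvector of its covariance. After a rotation within each block, the Gaussian version of $X$ is therefore $[Y,G,\sigma'G']$. Here $Y$ has rows $\mathcal N(0,v_iI_r)$, the matrices $G$ and $G'$ are standard Gaussian with $(p-1)r$ and $p-1$ columns, and $\sigma'$ is a constant. These rotations change $\ell_3$ norms by bounded factors.

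Each state $S_n$ is a function of $YY^\top+GG^\top$, of $G'G'^\top$, and of independent randomness. By rotation invariance, $G^\top S_n$ and $G'^\top S_n$ have uniformly random directions. Their lengths are at most $CN$ except with probability $e^{-N}$. The $\ell_3$ norm is 1-Lipschitz on the unit sphere and has mean $O(N^{-1/6})$. So each of these vectors, divided by $N$, has $\ell_3$ norm below $N^{-0.115}/C$ except with probability $\exp(-N^{0.77}/C)$.

For $Y$, take an independent Haar orthogonal matrix $O$. Put $Z=[Y,G]O^\top$, and let $V$ be the first $r$ columns of $O$. This is the model of Lemma 2, with $ZZ^\top=YY^\top+GG^\top$ and $Y^\top S_n=V^\top Z^\top S_n$. Applying the lemma to the direction of $Z^\top S_n$ gives the same bound for $Y^\top S_n/N$. A union bound over $n$ proves Eq. (A1), and Lemma 1 gives part (a).

For part (b), do not condition on anything. The Gaussian matrix then consists of multiples of $G$ and $G'$ alone, and rotation invariance proves Eq. (A1) for every $\alpha>0$. ∎

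## Appendix C: Recall below capacity

We prove Theorem 2(b) in units where $\sigma=1$. Here $o(1)$ denotes a quantity that can be made arbitrarily small, with probability arbitrarily near one, by taking $\varepsilon_0$ small, then $a$ small, then $N$ large. For matrices it refers to the operator norm. Constants are independent of $a$, except in Sec. 4 below. By Eq. (7), $s$ has order $a^{-1/2}$ and $b\to0$. Write

$$
x^i_{\mu\nu}=z^i_{\mu\nu}+b\psi^i_\mu,\qquad
z^i_{\mu\nu}=\sqrt{\frac q{a(1-a)}}\,(\xi^i_{\mu\nu}-a)+d^i_{\mu\nu}.
$$

Given the concepts, the $z^i_{\mu\nu}$ are independent and centered with variance one. The $d^i_{\mu\nu}$ are also centered, and $|d^i_{\mu\nu}|\le3$.

### 1. Priming

Let $K_i=\sum_\nu\xi^i_{1\nu}$ and $U=\{i:K_i=1\}$. For $i\in U$, let $\nu(i)$ be the example containing $i$. Given $U$, these labels are independent and uniform. Put $k=|U|/s=(1+o(1))aN$. Since $sa\to0$, each example has only $o(k)$ neurons outside $U$.

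Set $S=\psi_1$ and $\Delta=b\sqrt{q/[a(1-a)]}$. By the central limit theorem over the other concepts, the field at neuron $i$ converges in law to

$$
\Delta(K_i-sa)+sb^2\psi^i_1+b\sum_\nu d^i_{1\nu}+\mathcal N\big(0,\alpha[s-1+(1+sb^2)^2]\big).
$$

The terms $\Delta sa$ and $sb^2$ are $o(\Delta)$. By Hoeffding's inequality, the third term exceeds $\Delta/10$ in absolute value with probability at most $2e^{-1/(Csa)}$. The Gaussian has variance at most $3\alpha s$, so it does so with probability at most $2e^{-sb^2/C}$. Averaging a number of readings independent of $N$ makes thermal errors equally unlikely.

Let $\hat U$ contain the neurons whose average reading lies in $(\Delta/2,3\Delta/2)$. By Eq. (7) and Markov's inequality, with probability $1-o(1)$,

$$
|\hat U\,\triangle\,U|\le\delta N,\tag{C1}
$$

where $\delta=\delta(a)$ vanishes faster than every power of $a$.

The same calculation with $S=\xi_{1\nu}$ gives the field $q\xi^i_{1\nu}+O(\sqrt a)$ plus a Gaussian of variance $O(\sqrt a)$. Thresholding at $q/2$ makes $o(aN)$ errors for any fixed $\lambda$, as stated in Sec. III B.

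### 2. Spectrum of the primed network

We use Theorems 2.5 and 2.10 of Ref. [22] in the following form. Let $Z$ be an $n\times n'$ matrix with independent, centered, bounded entries of variance one, where $n/n'\to y\in(0,1)$. The extreme eigenvalues of $ZZ^\top/n'$ converge to $(1\pm\sqrt y)^2$. Above the spectrum, the matrix element of its resolvent between fixed unit vectors equals their inner product times the Marchenko–Pastur transform, up to $O(n^{-1/3})$. The failure probability is smaller than every power of $n$. Cauchy's formula gives the corresponding result for the squared resolvent.

Let $X_1$ hold the patterns of concept 1, and let $X_>$ hold all the others. The diagonal of $X_>X_>^\top/N$ concentrates uniformly, so

$$
\frac Jq=\frac{X_1X_1^\top}{Nq}+W+o(1),\qquad W=\frac{X_>X_>^\top-\mathbb EX_>X_>^\top}{Nq}.
$$

Condition on concept 1, and first restrict to $U\cup E$ for a fixed set $E\subset U^c$ of size $\lceil\delta N\rceil$. This contains a fraction $f=(1+o(1))sa$ of the neurons.

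*Signal.* Let $\Xi_{i\nu}=k^{-1/2}\mathbf 1\{i\in U,\ \nu(i)=\nu\}$. Then $\Xi^\top\Xi=I+o(1)$, and on $U\cup E$,

$$
X_1/\sqrt{Nq}=\Xi+o(1).\tag{C2}
$$

Indeed, on $U$ the centering term, the $d$ terms, and the concept term have norms $O(sa)$, $O(\sqrt{sa})$, and $O(bs\sqrt a)$. The rows in $E$ have norm at most $a^{-C}\sqrt\delta$, whatever $E$ is.

*Crosstalk.* Put $t_\mu=s^{-1/2}\sum_\nu z_{\mu\nu}$ and $t'_\mu=t_\mu+\sqrt s\,b\psi_\mu$. Then

$$
\sum_\nu x_{\mu\nu}x_{\mu\nu}^\top=\sum_\nu z_{\mu\nu}z_{\mu\nu}^\top+t'_\mu t_\mu'^\top-t_\mu t_\mu^\top.
$$

After summing over $\mu>1$, the cited theorem applies to each of the three terms. The last two contribute to $W$ a matrix of norm at most

$$
(2+sb^2)(2\sqrt{\alpha f}+f)/q
$$

in the limit $N\to\infty$. As $a\to0$, this has limit superior at most $2\lambda\sqrt{\varepsilon_0}$. This is the only place where $\varepsilon_0$ must be small, and the bound does not depend on $\alpha$.

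Call the first contribution $W^0$. Its spectral edges are $(f\pm2\sqrt{\alpha sf})/q=\pm2\lambda+o(1)$, and its limiting law approaches the semicircle law of variance $\lambda^2$. At the point $1+\lambda^2$, that law has transform $1$ and derivative $-1/(1-\lambda^2)$. With $R=(1+\lambda^2-W^0)^{-1}$, we obtain

$$
\Xi^\top R\,\Xi=I+o(1),\qquad\Xi^\top R^2\,\Xi=(1-\lambda^2)^{-1}I+o(1).\tag{C3}
$$

It follows that $(\Xi\Xi^\top+W^0)R\Xi=(1+\lambda^2)R\Xi+o(1)$. By interlacing, these $s$ approximate eigenvectors account for all outliers. Thus, on $U\cup E$,

$$
\|W\|\le2\lambda+o(1),\qquad\lambda_{\max}(\Xi\Xi^\top+W)\le1+\lambda^2+o(1).\tag{C4}
$$

*Uniformity in $E$.* The priming errors depend on $W$, so we need Eq. (C4) for all $E$ at once. There are at most $\exp[CN\delta\log(1/\delta)]$ choices.

For a fixed unit vector $e$, Bernstein's inequality over concepts gives $|e^\top We|\le a$ except with probability $2\exp(-a^CN)$. Since $\delta$ vanishes faster than every power of $a$, a net argument shows that all $E\times E$ blocks of $W$ are $o(1)$. Delete that block.

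Given the rows of $X_>$ in $U$, both left sides of Eq. (C4) are now convex functions of the rows in $E$, with Lipschitz constant at most $a^{-C}/\sqrt N$. Their conditional laws do not depend on $E$, and their conditional medians obey Eq. (C4) with probability tending to one. Talagrand's inequality [23] states that a convex $L$-Lipschitz function of independent blocks of diameter $D$ differs from its median by more than $y$ with probability at most $4e^{-y^2/(4L^2D^2)}$. With $y=a$, this is at most $4\exp(-a^CN)$. A union bound proves Eq. (C4) for all $E$, including one that contains $\hat U\setminus U$.

### 3. The outlying eigenspace

Let $\Pi$ project onto vectors supported in $\hat U$ with zero sum, and put $M=\Pi J\Pi/q$. Let $\Xi'$ be the restriction of $\Xi$ to the zero-sum subspace of $\mathbb R^s$. The omitted direction is mapped to a constant vector on $U$. Equations (C1) and (C2) therefore give

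$$
M=\Pi(\Xi'\Xi'^\top+W)\Pi+o(1).\tag{C5}
$$

From now on, take $R$ with $E$ empty, and set $\Phi=\sqrt{1-\lambda^2}\,R\,\Xi'$. Its rows are

$$
\Phi_i=\sqrt{\frac{1-\lambda^2}k}\,\sum_{j\in U}R_{ij}\,\bar e_{\nu(j)},\tag{C6}
$$

where $\bar e_\nu$ is the $\nu$th basis vector with its mean coordinate subtracted.

The labels are independent of $R$, so $\mathbb E|\Phi_i|^4\le C/k^2$. By Cauchy–Schwarz, any $\delta N$ rows of $\Phi$ have total squared norm $o(1)$. By Eq. (C3), $\Phi$ is also nearly orthogonal to the constant vector. Hence $\Pi\Phi=\Phi+o(1)$, and

$$
\Phi^\top\Phi=I+o(1),\qquad\Phi^\top M\Phi=(1+\lambda^2)I+o(1).
$$

Together with Eqs. (C4) and (C5), this shows that $M$ has exactly $s-1$ eigenvalues equal to $1+\lambda^2+o(1)$. All others have modulus at most $2\lambda+o(1)$. Because $\Phi$ nearly attains the top eigenvalue, the projector $P$ onto the outliers equals $\Phi\Phi^\top+o(1)$. Both matrices have rank below $s$, so

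$$
\|P-\Phi\Phi^\top\|_F^2=o(s).\tag{C7}
$$

The entries of $\Phi\Phi^\top$ reveal the examples. As $N\to\infty$, the off-diagonal entries of $R$ and $R^2$ vanish uniformly, their diagonal entries converge uniformly, and $R_{ii}$ tends to a number $r_0=1+o(1)$. By the central limit theorem, the sums in Eq. (C6) for $i\ne j$ converge jointly to $r_0\bar e_{\nu(i)}+n$ and $r_0\bar e_{\nu(j)}+n'$. Here $n,n'$ are centered Gaussians with covariance at most $(C/s)I$, independent of each other and of the two labels. Consequently,

$$
\Big|\frac k{1-\lambda^2}\,\Phi_i\cdot\Phi_j-\mathbf 1\{\nu(i)=\nu(j)\}\Big|\le\frac18\tag{C8}
$$

fails with limiting probability at most $Ce^{-s/C}$. By Markov's inequality, it holds for all but $o(sk^2)$ pairs in $U$.

### 4. Reverberation

In this subsection $a$ is fixed, and constants may depend on it. Put $e_0=(1+\lambda)^2/2$, the midpoint between $2\lambda$ and $1+\lambda^2$.

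We first show that the outliers differ by $O(N^{-1/4})$, and that their unit eigenvectors have entries $O(\log N/\sqrt N)$. Define $y_i$ and $v_i$ as in Appendix B 2. Let $Y$ have rows $y_i\in\mathbb R^{s-1}$, and write $J=J'+YY^\top/N$. Condition on $\psi_1$, the unordered lists, and the other concepts. Then $J'$ is fixed, and the $y_i$ are independent, centered, and bounded. By Eqs. (C2), (C4), and (C5), we may work on the event $\|\Pi J'\Pi/q\|\le e_0-(1-\lambda)^2/4$.

Suppose temporarily that priming uses $J'$ instead of $J$, so that $\Pi$ is conditionally independent of $Y$. For $e_0\le e\le C$, let

$$
T(e)=\Pi(e-\Pi J'\Pi/q)^{-1}\Pi,\qquad\phi(e)=\frac1{Nq}\sum_iv_iT_{ii}(e).
$$

With probability tending to one, uniformly in $e$,

$$
\frac{Y^\top T(e)Y}{Nq}=\phi(e)I+O(N^{-1/4}),\qquad\max_i|(T(e)Y)_i|\le C\log N.
$$

The first bound follows from Chebyshev's inequality on a grid of spacing $N^{-1/4}$, since each entry has variance $O(1/N)$. The second follows from Hoeffding's inequality on a grid of spacing $1/N$.

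An outlying eigenvector $u$ with eigenvalue $e$ satisfies $u=T(e)YY^\top u/(Nq)$. This gives the bound on its entries, and also $\phi(e)=1+O(N^{-1/4})$. Since $\phi'\le-\phi/(2e)$, all outliers lie within $O(N^{-1/4})$ of each other.

To restore the true priming rule, note that $\mathbb E|YY^\top\psi_1/N|^2=O(1)$. Shifting a logistic variable costs relative entropy at most quadratic in the shift, and priming uses boundedly many readings per neuron. The true joint law of the patterns and $\hat U$ thus has bounded relative entropy with respect to the modified law. Events with vanishing probability under the modified law therefore have vanishing probability under the true law. This proves both claims.

Now start from $S=0$ and make synchronous updates. At each update, average $\lceil\log^6N\rceil$ readings per primed neuron, apply $\Pi$, and divide by $qe_0$. This gives

$$
S(t+1)=(M/e_0)S(t)+\Pi g_t,
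$$

where $g_t$ has independent entries of standard deviation $\sigma_0\asymp\log^{-3}N$. Stop when $|S|\ge\sigma_0\sqrt N\log N$. Abort if an activity would leave $[-1,1]$ or if $t$ exceeds $C\log N$.

On the complement of $P$, the matrix $M/e_0$ is a strict contraction. That component of $S$ has norm $O(\sigma_0\sqrt N)$. By Bernstein's inequality, its entries are $O(\sigma_0\log N)$.

Let $V$ hold the outlying eigenvectors, and let $\Lambda>1$ be one of the corresponding eigenvalues of $M/e_0$. Because the outliers nearly coincide, for all $t\le C\log N$,

$$
\frac{V^\top S(t)}{\sigma_0\Lambda^t}=\sum_{j<t}\Lambda^{-j-1}\frac{V^\top g_j}{\sigma_0}
$$

up to an error that vanishes in probability as $N\to\infty$. The entries of $V$ are small, so the sum converges in law to a nondegenerate isotropic Gaussian as $t,N\to\infty$.

The run therefore stops after $\Theta(\log N)$ updates. Its normalized final state is asymptotically uniform on the unit sphere in the range of $P$. Throughout the run, all activities are $O(\sigma_0\log^2N)<1$, so the probability of aborting vanishes.

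### 5. Selection

Perform $s^2$ independent runs, with normalized final states $u_\ell$, and put

$$
\hat P=\frac{s-1}{s^2}\sum_\ell u_\ell u_\ell^\top.
$$

For exactly uniform $u_\ell$, the matrix $\hat P$ has mean $P$ and $\mathbb E\|\hat P-P\|_F^2\le1$. With Eq. (C7), this gives $\|\hat P-\Phi\Phi^\top\|_F^2=o(s)$. Only $o(sk^2)$ entries of this difference can exceed $(1-\lambda^2)/(8k)$ in absolute value.

Choose $i$ uniformly from $\hat U$, and set

$$
S_j=\mathbf 1\Big\{\hat P_{ij}>\frac{1-\lambda^2}{2aN}\Big\}.
$$

By Eqs. (C1) and (C8), all but $o(sk)$ choices of $i$ lie in $U$ and give a state that differs from $\xi_{1\nu(i)}$ in $o(k)$ places. The set $\hat U$ contains $(1+o(1))k$ neurons with each label, so $\nu(i)$ is within $o(1)$ of uniform. Markov's inequality converts these statements into statements conditional on the stored patterns.

The total duration is $O(\log^7N)$. This proves Theorem 2(b). ∎
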